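# THE PRICE OF NOT POOLING: COUNTING SHARED VARIANT INTERVALS FROM SUMMARIES OF MANY SEQUENCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Changes shared by aligned sequences can be sought by pooling the raw data, or by summarizing each sequence and merging the summaries. We determine what the second approach loses, allowing arbitrary summaries and an arbitrary merging rule. The setting is a Gaussian baseline model with $N$ sequences, $n$ effective locations, and at most $\bar m$ well separated variant intervals of comparable lengths, each with at least $s\le N/4$ carriers. Summaries are issued in $R$ rounds and have expected total length at most $B$ bits. When $N$, $s$, $\bar m$ and $B/\bar m$ grow as powers of $n$, we find, apart from one critical case, the sharp constant in the signal energy needed to count the intervals. If $s$ is polynomially smaller than $N^{1/2}$, this constant equals the one for pooled data precisely when $B$ is at least $\bar mN^{1/R}+n\max(1,s^4/N)$, up to a factor $n^{o(1)}$. For known candidate locations and arbitrary known noise we obtain matching conditions up to logarithmic factors. The lower bounds rest on a data processing inequality that allows unbounded likelihood ratios.

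*Key words and phrases:* Change-point detection, communication constraint, detection boundary, DNA copy number, model selection.

## 1. Introduction

A study of DNA copy number produces one long, noisy sequence for each of $N$ biological samples. An inherited variant shifts the mean on a short interval in some of the samples, its carriers. A cohort can contain a great many variants, some common and some rare, and the first task is to decide how many there are and roughly where they lie.

Two strategies are in use. One reduces each sample to a list of calls and then looks for overlaps between the lists (Diskin et al. (2006), Beroukhim et al. (2007)). The other analyzes the raw sequences jointly. Zhang et al. (2010) argue for the second strategy, and Zhang and Siegmund (2012) derive a Bayes information criterion for it when the number of change-points is large and the carriers are unknown.

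The limits of pooling are well understood. They are governed by the sparse mixture boundary of Ingster (1997) and Donoho and Jin (2004); see Jeng, Cai, and Li (2013), Chan and Walther (2015), and, for many change-points, Chan and Chen (2017) and Pilliat, Carpentier, and Verzelen (2023). These results do not say whether pooling is necessary. When a method based on separate calls does poorly, the fault might lie with its threshold, with its merging rule, or with the decision to use calls as the summary.

To settle the matter one has to optimize over all summaries of a given size. We do this for the baseline model of Zhang and Siegmund (2012, Section 5.2), with separated intervals of comparable lengths and with all sizes growing polynomially. We also allow the cohort to be revisited, so that in each of $R$ rounds a sequence is summarized in the light of everything reported earlier. Theorem 1 gives the sharp boundary for consistent estimation of the number of intervals.

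One consequence can be stated at once. Suppose there are $n$ effective locations and at most $\bar m$ intervals, each with at least $s$ carriers, where $s$ is polynomially smaller than $N^{1/2}$. Up to a factor $n^{o(1)}$, the total number of bits that is necessary and sufficient to reach the pooled boundary is

$$
\bar m\,N^{1/R}+n\max\Big(1,\frac{s^4}{N}\Big). \tag{1.1}
$$

The second term pays for false calls, without which weak carriers would go unreported. The first arises because the number of change-points is large. A sequence cannot tell which of its variants are common, so much of its summary repeats what other sequences report. Additional rounds reduce this waste.

Related questions have been studied in distributed inference. Reporting only extreme observations is the censoring rule of Rago, Willett, and Bar-Shalom (1996). Amiraz, Krauthgamer, and Nadler (2022) show that thresholding and voting need only sublinear communication when every sequence carries the same sparse signal of size proportional to $(\log n)^{1/2}$. The lower bounds of Shamir (2014) and Braverman et al. (2016) are designed for much weaker signals, and the data processing inequality of the latter paper assumes a bounded likelihood ratio. Braverman and Oshman (2017) found a trade-off of the form $\bar mN^{1/R}$ for the noiseless problem of set disjointness. We know of no earlier sharp boundary for rare carriers under a communication constraint.

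Our proofs use the direct sum argument of Bar-Yossef et al. (2004) and an inequality of Jayram (2009), which Braverman et al. (2016) also combined. The new step associates with any scheme a function $D(x)$, interpretable as the number of sequences that would speak up on observing $x$. We show that the scheme is no more informative, up to a constant, than a censoring rule with that response. We then bound the growth of $D$ from one round to the next.

Section 2 sets out the model and Section 3 states the results. Section 4 describes a scheme that attains the boundary. Lower bounds are developed for one location in Section 5 and for many locations in Section 6. Section 7 is a discussion, and the Appendix deduces the theorems from the propositions of Sections 4–6.

## 2. Notation

We use $t$ for positions, $j$ for sequences, $i$ for variant intervals, and $k$ for rounds. The observations $y_{tj}$, $1\le t\le T$, $1\le j\le N$, are independent and normal with variance one. There are disjoint intervals $I_1,\dots,I_m$ such that $y_{tj}$ has mean $\delta_{ij}$ for $t\in I_i$, and mean zero outside these intervals. Let $\ell_1\le\ell_2$ be known positive integers and put $n=T/\ell_1$. The class $\mathcal C$ consists of all configurations satisfying the following conditions.

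**I** We have $0\le m\le\bar m$ and $\ell_1\le|I_i|\le\ell_2$. At least $3\ell_2$ positions separate any two intervals.

**II** For each $i$, at least $s$ sequences satisfy $\delta_{ij}^2|I_i|\ge 2r\log n$. The other $\delta_{ij}$ are arbitrary.

Limits are taken as $n\to\infty$, with $r>0$ fixed, $\ell_2/\ell_1=n^{o(1)}$, $s\le N$, and

$$
N=n^{\nu+o(1)},\qquad s=n^{\sigma+o(1)},\qquad \bar m=n^{\theta+o(1)},\qquad 0<\sigma\le\nu,\quad 0<\theta<1. \tag{2.1}
$$

An *$R$-round scheme* works as follows. In each round all sequences simultaneously post binary strings, which may be empty. The string posted by sequence $j$ may depend on its own data, its private randomness, a public random variable $U$, and all strings posted in earlier rounds. The *transcript* $W$ consists of $U$ and everything posted, and the estimate $\hat m$ is any function of $W$. Separate summaries followed by merging correspond to $R=1$. By $R=\infty$ we mean that the number of rounds may grow like any power of $n$.

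The *cost* of a scheme is the supremum over $\mathcal C$ of the expected total number of bits posted. Its *risk* is $\sup_{\mathcal C}\mathrm P(\hat m\ne m)$.

We write $x_+=\max(x,0)$, and

$$
\varphi(u)=(\sqrt u-1)^2,\qquad \kappa(u)=\min(u^2,|u|),\qquad h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .
$$

Recall that total variation distance is at most $h$, and that $h^2$ is at most the Kullback–Leibler divergence.

## 3. Main Results

### 3.1. Baseline model

For $0<\sigma\le\nu$ define

$$
\rho(\nu,\sigma,b)=\Big[\xi-\big\{\sigma-\tfrac12(\nu-\xi^2)_+\big\}^{1/2}\Big]_+^2, \tag{3.1}
$$

where $\xi\ge0$ is given by

$$
\xi^2=\max\{0,\ 1+\nu-b,\ \min(\nu,\,2\nu-4\sigma)\}.
$$

Put $\rho=\infty$ when $\sigma\le0$. For a budget $B=n^{b+o(1)}$ with $b>\theta$, let

$$
\nu_R=\min\{\nu,\,R(b-\theta)\},\qquad \sigma_R=\sigma-(\nu-\nu_R),\qquad \rho_R=\rho(\nu_R,\sigma_R,b). \tag{3.2}
$$

**Theorem 1.** *Assume the setting of Section 2. Fix $R\in\{1,2,\dots,\infty\}$ and let $B=n^{b+o(1)}$, with $b>\theta$ and $\sigma_R\ne0$. If $R<\infty$, assume also that $s\le N/4$.*

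*(i) If $r>\rho_R$, there is an $R$-round scheme whose cost is at most $B$ for large $n$ and whose risk tends to zero. The scheme does not use $s$ or $r$.*

*(ii) If $r<\rho_R$, every $R$-round scheme of cost at most $B$ has risk at least $1/2-o(1)$.*

The budget enters (3.2) in two ways. It reduces the usable cohort from $N$ sequences to $\min\{N,(B/\bar m)^R\}$, with the fraction of carriers unchanged. It also forces the threshold for a call, $\xi(2\log n)^{1/2}$, to be high enough that the false calls can be paid for. If $\sigma_R<0$, no value of $r$ suffices.

The boundary for pooled data is

$$
\rho_{\rm pool}=\rho(\nu,\sigma,\infty)=
\begin{cases}
(\sqrt\nu-\sqrt\sigma)^2, & \sigma\le\nu/4,\\
(\nu/2-\sigma)_+, & \sigma>\nu/4.
\end{cases} \tag{3.3}
$$

Below it, even an interval at a known location cannot be detected (Ingster (1997), Donoho and Jin (2004)). Above it, the scheme of Theorem 1 succeeds when $b$ is large. The precise form of (1.1) is as follows.

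**Corollary 1.** *Let $\sigma<\nu/2$ and $b>\theta$. Then $\rho_R=\rho_{\rm pool}$ if and only if*

$$
b\ge\max\{\theta+\nu/R,\ 1+(4\sigma-\nu)_+\}.
$$

For example, take $\nu=0.9$, $\sigma=0.4$, $\theta=0.7$ and $b=1$. Then $\rho_1=\infty$, $\rho_2\approx0.21$, and $\rho_R=0.1$ for every $R\ge3$. The pooled value $0.05$ requires $b\ge1.7$.

Methods for a single sequence are usually tuned to report very little when the sequence has no variants. This property alone limits what any merging rule can achieve.

**Corollary 2.** *In the setting of Section 2, consider schemes that post at most $Nn^{o(1)}$ bits on average when $m=0$, with no restriction when $m>0$. If $r<\rho(\nu,\sigma,\nu)$, their risk is at least $1/2-o(1)$, even for $R=\infty$. If $r>\rho(\nu,\sigma,\nu)$, some one-round scheme of this kind has risk tending to zero. For $\nu\le1$ this boundary is $(1-\sqrt\sigma)^2$.*

The lower bound covers any segmentation method that returns a bounded expected number of false intervals per sequence, each described by $O(\log n)$ bits. For $\sigma<\nu/2$, the boundary in Corollary 2 equals $\rho_{\rm pool}$ exactly when $\nu\ge1$ and $\sigma\le\nu/2-1/4$.

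### 3.2. Other noise distributions

The near optimality of calling and counting does not depend on normality. Suppose there are $n$ known sites. The observations $X_{jv}$, $1\le j\le N$, $1\le v\le n$, are independent, and those at site $v$ have a common law $P_v$. We have $P_v=P$ at all but at most $\bar m$ sites, and the remaining laws are arbitrary.

A target law $Q\ne P$ is given, with $dQ/dP=1+g$. Both $P$ and $Q$ are known and may depend on $n$. A scheme must output a set that contains every site with $P_v=Q$ and no site with $P_v=P$. Cost and risk are now suprema over this class. Put $N_R=\min\{N,(B/\bar m)^R\}$ and

$$
\Gamma=\max\Big\{\int\kappa(g)D\,dP:\ 0\le D\le N_R,\ \int D\,dP\le \frac Bn\Big\}, \tag{3.4}
$$

where $D$ ranges over measurable functions.

**Theorem 2.** *Fix $R<\infty$. Suppose that $N$ is bounded by a power of $n$ and that $(\log n)^2\le\bar m\le\min(n,B)$.*

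*(i) If $\Gamma/(\log n)^{3R+3}\to\infty$, some $R$-round scheme has cost at most $B$ for large $n$ and risk tending to zero.*

*(ii) If $\Gamma(\log n)^R\to0$, every $R$-round scheme of cost at most $B$ has risk at least $1/2-o(1)$.*

## 4. A Calling Scheme

Let $\mathcal V$ be a finite set of windows. For each $v\in\mathcal V$, each sequence computes a binary flag from its own data and private randomness, so the flags at $v$ are independent across sequences. Let $p_v$ be the average of their success probabilities. At a *null* window every flag has the known success probability $p_0$. At most $m'$ windows are not null.

Choose $N_*\in[1,N]$ and put

$$
q_k=\frac{N_*^{k/R}}{N},\qquad e_k=Nq_kp_0,\qquad d(e)=\sqrt e\,\log n+(\log n)^2 .
$$

In round $k$, a sequence considers each window that it has flagged and that has not yet been declared. With probability $q_k$, independently, it *calls* that window by posting its label. The window is *declared* if its number of calls in this round differs from $e_k$ by more than $d(e_k)$. Common variants are thus found early, from a few sequences, and cost nothing afterwards.

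**Proposition 1.** *Let $R$ be fixed and let $N$ and $|\mathcal V|$ be bounded by a power of $n$. The following hold uniformly in the laws of the flags.*

*(a) With probability tending to one, no null window is declared and every window with $N_*|p_v-p_0|\ge6d(N_*p_0)$ is declared.*

*(b) The expected number of calls is $O\{|\mathcal V|N_*p_0+m'N_*^{1/R}(\log n)^2\}$.*

**Proof.** Let $C$ be a sum of independent Bernoulli variables with mean $e'$. By Bernstein's inequality,

$$
\mathrm P\{|C-e'|>d(e')\}\le\alpha_n:=2\exp\{-(\log n)^2/2\}. \tag{4.1}
$$

If $\Delta=|e'-e|$, then $d(e')\le d(e)+\sqrt\Delta\log n\le 3d(e)/2+\Delta/2$. It follows that

$$
|e'-e|\ge6d(e)\quad\text{implies}\quad \mathrm P\{|C-e|\le d(e)\}\le\alpha_n. \tag{4.2}
$$

Toss all sampling coins in advance, and let $C_{kv}$ be the number of calls that $v$ would receive in round $k$ if it were still undeclared. Its mean is $Nq_kp_v$. Part (a) follows from (4.1), from (4.2) with $k=R$, and a union bound.

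A null window receives on average at most $N_*p_0$ calls per round. Any window receives on average at most $N_*^{1/R}$ calls in the first round.

For $k\ge2$, condition on the number $F$ of flags at $v$. Since $e+6d(e)\le4e+9(\log n)^2$, (4.2) shows that if $q_{k-1}F\ge4e_{k-1}+9(\log n)^2$, then $v$ remains undeclared after round $k-1$ with probability at most $\alpha_n$. The expected number of calls at $v$ in round $k$ is therefore at most

$$
\frac{q_k}{q_{k-1}}\{4e_{k-1}+9(\log n)^2\}+N\alpha_n=4e_k+9N_*^{1/R}(\log n)^2+o(1).
$$

Using this bound at the non-null windows gives (b). $\square$

## 5. Analysis of a Single Location

### 5.1. The response of a scheme

In this section sequence $j$ holds one observation $X_j$, and the observations are independent. We write $\mathrm P_0$ and $\mathrm E_0$ when all have law $P$. Every other law considered is absolutely continuous with respect to $P$. Let $\mathcal I(F)$ be the mutual information between $(X_1,\dots,X_N)$ and $W$ when all observations have law $F$.

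Given $U$ and the observations $x_1,\dots,x_N$, the probability of a transcript $w$ factors as $\prod_ja_j(w,x_j)$. Here $a_j(w,x)$ is the probability, over its private randomness, that sequence $j$ posts its own strings in $w$ when it holds $x$ and is shown the earlier parts of $w$. Define

$$
L_j(x)=\frac{a_j(W,x)}{\int a_j(W,x')P(dx')},\qquad L_j(F)=\int L_j(x)F(dx),\qquad \Lambda(F)=\prod_jL_j(F).
$$

Then $L_j(P)=1$. If the sequences in a set $J$ have law $F$ and the others have law $P$, the likelihood ratio of $W$ relative to $\mathrm P_0$ is $\prod_{j\in J}L_j(F)$.

The *response* of the scheme is

$$
D(x)=\sum_{j=1}^N\mathrm E_0\,\varphi(L_j(x)). \tag{5.1}
$$

For $P$-almost every $x$, the $j$th term is the squared Hellinger distance by which the law of $W$ moves when $X_j$ is set equal to $x$.

**Proposition 2.** *Let $dQ/dP=1+g$. For a scheme with any number of rounds, and any $F\ll P$,*

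$$
0\le D\le2N,\qquad \int D\,dP\le\mathcal I(P), \tag{5.2}
$$

$$
\mathrm E_0\,\varphi(\Lambda(F))\le4\sum_j\mathrm E_0\,\varphi(L_j(F)), \tag{5.3}
$$

$$
\sum_j\mathrm E_0\,\varphi(L_j(Q))\le16\int\kappa(g)D\,dP. \tag{5.4}
$$

*Consequently the laws of $W$ under $P$ and under $Q$ are at total variation distance at most $8\{\int\kappa(g)D\,dP\}^{1/2}$.*

Inequality (5.3) is due to Jayram (2009). We include its short proof.

**Proof.** Each term of (5.1) is at most 2. Its integral under $P$ is at most the mutual information $I(X_j;W)$. Since the observations are independent, these informations sum to at most $\mathcal I(P)$. This gives (5.2).

For (5.3), let $\psi_J=\prod_{j\in J}L_j(F)^{1/2}$ and $\gamma(J)=1-\mathrm E_0\psi_J$. Since $\mathrm E_0\psi_J^2=1$, we have $\mathrm E_0(\psi_J-1)^2=2\gamma(J)$. For disjoint $J$ and $J'$,

$$
\mathrm E_0(\psi_J-1)(\psi_{J'}-1)=\gamma(J)+\gamma(J')-\gamma(J\cup J').
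$$

Take disjoint sets $J_1,\dots,J_K$ with $K$ even. Expanding $\mathrm E_0\{\sum_u(\psi_{J_u}-1)\}^2\ge0$ gives

$$
\sum_{u\ne u'}\gamma(J_u\cup J_{u'})\le2K\sum_u\gamma(J_u).
$$

By averaging over perfect matchings, the sets can be merged in pairs so that the sum of the $\gamma$'s grows by a factor of at most $K/(K-1)$. Start from the singletons, add empty sets until their number is a power of two, and merge repeatedly. The total factor is less than $\prod_{u\ge1}(1-2^{-u})^{-1}<4$.

For (5.4), let $\chi(z)=z^2/(1+|z|)$. This function is convex and satisfies $\chi(2z)\le4\chi(z)$, so $\chi(z_1+z_2)\le2\chi(z_1)+2\chi(z_2)$. Also

$$
\chi(z)/4\le\varphi(1+z)\le2\chi(z),\qquad z\ge-1 .
$$

Fix $j$ and $W$. Since $\int g\,dP=0$ and $g\ge-1$, we can write $L_j(Q)-1=z_1+z_2$, where

$$
z_1=\int_{|g|\le1}g\,(L_j-1)\,dP,\qquad z_2=\int_{g>1}g\,(L_j-1)\,dP .
$$

We have $\int(\sqrt{L_j}+1)^2dP\le4$, so the Cauchy–Schwarz inequality gives

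$$
\chi(z_1)\le z_1^2\le4\int_{|g|\le1}g^2\varphi(L_j)\,dP .
$$

The measure $g1_{\{g>1\}}dP$ has mass at most one and $\chi(0)=0$. By Jensen's inequality,

$$
\chi(z_2)\le\int_{g>1}g\,\chi(L_j-1)\,dP\le4\int_{g>1}g\,\varphi(L_j)\,dP .
$$

Hence $\varphi(L_j(Q))\le16\int\kappa(g)\varphi(L_j)\,dP$. Take expectations and sum over $j$. $\square$

### 5.2. The effect of the number of rounds

Suppose that a scheme must also be economical when some fraction of the sequences have another law $G$. In the first round few sequences can respond to values typical of $G$, since that fraction might be large. A quiet first round allows more to respond in the second, and so on. The next result shows that this growth is at most geometric. Define

$$
\Gamma_0(c_0,c_1)=\sup\Big\{\int\kappa(g)D\,dP:\ 0\le D\le2N,\ \int D\,dP\le c_0,\ \int D\,dG\le c_1\Big\}. \tag{5.5}
$$

**Proposition 3.** *Let $0<\epsilon\le1/2$, $c\ge1$ and $A=64c/\epsilon$. For $1\le k\le R$ put*

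$$
f_k=\tfrac14A^{1-k},\qquad F_k=(\tfrac12-f_k)P+\tfrac12Q+f_kG. \tag{5.6}
$$

*Suppose an $R$-round scheme satisfies $\mathcal I(P)\le c_0$ and $\mathcal I(F_k)\le c$ for all $k$. With $\Gamma_0=\Gamma_0(c_0,A^R)$, the total variation distance between the laws of $W$ under $P$ and under $Q$ is at most*

$$
8\Gamma_0^{1/2}+432R\,\Gamma_0+27R\epsilon. \tag{5.7}
$$

**Proof.** A superscript $k$ denotes a quantity computed from the first $k$ rounds. Write $\Lambda_{-j}(F)=\prod_{j'\ne j}L_{j'}(F)$. Stop the scheme just before round $k$ if

$$
\min_j\Lambda^{k-1}_{-j}(F_k)<\tfrac14. \tag{5.8}
$$

This rule depends only on the public record, so the stopped scheme is again a scheme. Its likelihood ratios are the original ones frozen at the time of stopping. Its transcript $W'$ is a function of $W$.

Let $D_k$ be the response of the first $k$ rounds of the stopped scheme, and put $S_k=\int D_k\,dG$, with $S_0=0$. We claim that

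$$
S_k\le S_{k-1}+16c/f_k. \tag{5.9}
$$

Histories stopped before round $k$ contribute at most $S_{k-1}$ to $S_k$. On all other histories (5.8) fails. In terms of the original scheme, their contribution is at most

$$
4\sum_j\int\mathrm E_0\big[\Lambda^{k-1}_{-j}(F_k)\,\varphi(L_j^k(x))\big]G(dx). \tag{5.10}
$$

Under $\mathrm P_0$, the product form of the transcript law makes the strings of round $k$ conditionally independent given the earlier record. Given that record, $L^k_{j'}(F_k)$ depends only on the string of sequence $j'$ and has mean $L^{k-1}_{j'}(F_k)$. We may therefore replace $\Lambda_{-j}^{k-1}$ by $\Lambda_{-j}^k$ in (5.10).

Fix $j$ and give all other sequences the law $F_k$. Let $M_x$ be the law of the transcript through round $k$ when $X_j=x$, and let $M_F=\int M_xF(dx)$. After the replacement, the expectation in (5.10) is $h^2(M_x,M_P)$ for almost every $x$.

Let $\iota_j=I(X_j;W)$ when all observations have law $F_k$. Then $\int h^2(M_x,M_{F_k})F_k(dx)\le\iota_j$. Since $F_k\ge f_kG$ and $F_k\ge P/4$, the triangle inequality and convexity give

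$$
\begin{aligned}
\int h^2(M_x,M_P)G(dx)&\le2\int h^2(M_x,M_{F_k})G(dx)+2\int h^2(M_x,M_{F_k})P(dx)\\
&\le(2/f_k+8)\iota_j\le4\iota_j/f_k .
\end{aligned}
$$

As $\sum_j\iota_j\le\mathcal I(F_k)\le c$, this proves (5.9).

Now $16c/f_k=\epsilon A^k$, so $S_k\le2\epsilon A^k\le A^R$. Together with (5.2), this shows that every $D_k$ is feasible in (5.5). By (5.4) and the convexity of $\varphi$, the stopped scheme satisfies

$$
\sum_j\mathrm E_0\,\varphi(L_j^{k-1}(F_k))\le8\Gamma_0+f_kS_{k-1}\le8\Gamma_0+\epsilon/2 .
$$

Event (5.8) requires either $\Lambda^{k-1}(F_k)<1/2$, or $L_j^{k-1}(F_k)>2$ for some $j$. We have $\varphi(1/2)>1/12$ and $\varphi(2)>1/6$. Markov's inequality and (5.3) thus bound the $\mathrm P_0$-probability of stopping just before round $k$ by $54(8\Gamma_0+\epsilon/2)$.

A transcript that is never stopped has the same probability in the two schemes, under $P$ and under $Q$. Hence the total variation distance for $W$ is at most that for $W'$ plus the $\mathrm P_0$-probability of stopping. The former is at most $8\Gamma_0^{1/2}$ by Proposition 2, and (5.7) follows. $\square$

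## 6. Analysis of Multiple Locations

Consider a scheme for an array $(X_{jv})$ with $n_0\ge\bar m$ sites, in which sequence $j$ holds row $j$. Given $U$, the transcript can be written as a list of triples (round, sequence, bit) followed by an end symbol. This is a prefix code over an alphabet of size $2NR+1$, so the conditional entropy of the transcript satisfies

$$
H(W|U)\le(1+\text{expected number of bits})\log(2NR+1). \tag{6.1}
$$

Here $R$ is the actual number of rounds.

Given $\bar B\ge\bar m$, set $c=4R\bar B/\bar m$ and define $A$ and $F_1,\dots,F_R$ as in Proposition 3. Put $F_0=P$. In the *mixed design*, the sites have independent types $\zeta_v$. Each of the values $1,\dots,R$ has probability $\bar m/(4Rn_0)$, and otherwise $\zeta_v=0$. Given the types, the entries are independent, with law $F_{\zeta_v}$ at site $v$. In the *null design* all types are zero.

In either design, choose a site $V$ uniformly and replace its entries by a sample from $P$ or from $Q$. Let $\Delta$ be the total variation distance between the two resulting laws of $(V,\zeta_{-V},W)$, where $\zeta_{-V}$ lists the types of the other sites.

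**Proposition 4.** *(a) If $H(W|U)\le\bar B$ in the null design, then $\Delta\le8\,\Gamma_0(\bar B/n_0,2N)^{1/2}$, for any number of rounds.*

*(b) If $H(W|U)\le\bar B$ in the mixed design, then $\Delta$ is at most (5.7), with $\Gamma_0=\Gamma_0(2\bar B/n_0,A^R)$.*

**Proof.** Build a scheme for a single location by adding $(V,\zeta_{-V})$ to the public randomness. Each sequence places its observation at site $V$, privately simulates the rest of its row, and runs the given scheme. The transcript of this new scheme is $(V,\zeta_{-V},W)$.

Write $X_{\cdot v}$ for column $v$. The columns are independent given the types, so

$$
\sum_v I(X_{\cdot v};W\mid\zeta)\le I(X;W\mid\zeta)\le H(W|U)\le\bar B .
$$

For the new scheme, $\mathcal I(F_k)=n_0^{-1}\sum_vI(X_{\cdot v};W\mid\zeta_{-v},\zeta_v=k)$. Hence

$$
\sum_k\mathrm P(\zeta_1=k)\,\mathcal I(F_k)\le\bar B/n_0 .
$$

In the null design this gives $\mathcal I(P)\le\bar B/n_0$, and Proposition 2 applies. In the mixed design it gives $\mathcal I(P)\le2\bar B/n_0$ and $\mathcal I(F_k)\le c$ for $k\ge1$, and Proposition 3 applies. $\square$

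**Remark.** The mixed design falls outside the class of interest with a small probability, and there the cost is not controlled. We handle this by truncation. Cut off any sequence once it has posted $\lceil nB\rceil$ bits in all, and halt the scheme at the end of that round. This never increases the number of bits posted. By Markov's inequality, it raises the risk of a scheme of cost at most $B$ by no more than $1/n$.

The truncated scheme never posts more than $N\lceil nB\rceil$ bits. So if the design leaves the class with probability $o\{1/(nN)\}$, then for large $n$ we may take

$$
\bar B=(2B+1)\log(2NR+1). \tag{6.2}
$$

## 7. Discussion

In the regime studied here, the advantage of pooling does not come from access to the raw data as such. When $s$ is polynomially smaller than $N^{1/2}$, lists of calls reach the pooled boundary with far fewer than $nN$ bits. The lists must, however, contain the right number of false calls. When $s\le N^{1/4}$, about one false call per location in the whole cohort is appropriate. A criterion tuned to segment one sequence correctly makes too few when $N$ is polynomially smaller than $n$, and Corollary 2 shows that no merging rule can repair the loss.

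The number of change-points does not appear in the pooled boundary (3.3), but it determines the value of revisiting the cohort. If $b\ge\theta+\nu$, one round is as good as any number. Otherwise the least favorable configurations contain variants at a geometric range of carrier frequencies, as in (5.6), and each round can dispose of only one part of that range.

Our analysis has limits. It assumes a known baseline, known noise, and independent sequences, and the optimal scheme uses the bound $\bar m$. The sharp constants are for separated intervals, and we have not treated the nested changes allowed by the mixture model of Zhang and Siegmund (2012). The scheme locates each interval to within distance $\ell_2$, but we do not address precise estimation of endpoints or identification of individual carriers. Finally, the factors $n^{o(1)}$ may matter in cohorts of moderate size.

## Appendix

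### A.1. Proof of Theorem 1

**The boundary.** Put

$$
x_0=\{(1+\nu_R-b)_+\}^{1/2},\qquad \omega(x)=\sigma_R-\tfrac12(\nu_R-x^2)_+,\qquad x\ge0.
$$

We first show that

$$
r>\rho_R\ \Longrightarrow\ (x-\sqrt r)_+^2<\omega(x)\ \text{ for some }x>x_0, \tag{A.1}
$$

$$
r<\rho_R\ \Longrightarrow\ (x-\sqrt r)_+^2>\omega(x)\ \text{ for all }x\ge x_0. \tag{A.2}
$$

If $\sigma_R<0$, then $\rho_R=\infty$ and $\omega<0$, so both hold.

Let $\sigma_R>0$, and consider $u(x)=x-\omega(x)^{1/2}$ on the half-line where $\omega\ge0$. In its interior the derivative is $1-x/\{2\omega(x)^{1/2}\}$ for $x^2<\nu_R$, and 1 for $x^2>\nu_R$. Thus $u$ decreases up to the point $x_c\ge0$ given by

$$
x_c^2=\max\{0,\min(\nu_R,2\nu_R-4\sigma_R)\},
$$

and increases strictly afterwards. Its minimum subject to $x\ge x_0$ is at $\xi=\max(x_0,x_c)$, and $\rho_R=\{u(\xi)_+\}^2$. Taking $x$ slightly larger than $\xi$ gives (A.1). If $0<r<\rho_R$, then $u(x)>\sqrt r$ whenever $x\ge x_0$ and $\omega(x)\ge0$, which gives (A.2).

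**Part (i).** If $R=\infty$, replace it by a finite $R$ with $R(b-\theta)\ge\nu$. Let $\mathcal V$ consist of all intervals $(t,t']$ of length at most $\ell_2$ whose endpoints are multiples of $\lceil\ell_1/\log n\rceil$. Then $|\mathcal V|\le n^{1+o(1)}$. A window is null if it meets no $I_i$, so we can take $m'=n^{\theta+o(1)}$. Each $I_i$ contains a window $v_i$ of length at least $(1-2/\log n)|I_i|$.

Let $Z_{jv}=|v|^{-1/2}\sum_{t\in v}y_{tj}$. Run in parallel one copy of the scheme of Section 4 for each threshold

$$
z=x_0(2\log n)^{1/2}+l,\qquad l=0,1,\dots,\lfloor\log n\rfloor,
$$

with flags $1\{|Z_{jv}|\ge z\}$ and $N_*=n^{\nu_R-\eta}$. A call takes $O(\log n)$ bits, and $p_0\le2n^{-x_0^2}$ in every copy. By Proposition 1(b) the cost is at most

$$
n^{o(1)}\big\{n^{1+\nu_R-\eta-x_0^2}+n^{\theta+(\nu_R-\eta)/R}\big\}\le n^{b-\eta/R+o(1)},
$$

where the $o(1)$ terms do not depend on $\eta$. Let $\eta$ decrease to zero so slowly that the cost is at most $B$ and $N_*\le N$. None of these choices involves $s$ or $r$.

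Take $x>0$ as in (A.1), and a copy with $z=x(2\log n)^{1/2}+O(1)$. Then $p_0=n^{-x^2+o(1)}$. At $v_i$ every sequence raises its flag with probability at least $p_0$. At least $s$ sequences do so with probability at least $n^{-(x-\sqrt r)_+^2-o(1)}$, which is polynomially larger than $p_0$. Hence

$$
N_*(p_{v_i}-p_0)\ge n^{\sigma_R-(x-\sqrt r)_+^2-o(1)},\qquad d(N_*p_0)=n^{(\nu_R-x^2)_+/2+o(1)}.
$$

By (A.1) and Proposition 1(a), every $v_i$ is declared with probability tending to one. By (4.1), the probability that any copy declares a null window tends to zero. Both statements hold uniformly over $\mathcal C$.

Link two declared windows if their distance is at most $\ell_2$, and let $\hat m$ be the number of connected components. Windows meeting the same $I_i$ are linked. By condition I, windows meeting different intervals are not. So $\hat m=m$ with probability tending to one.

**Part (ii).** Choose $n_0=\lfloor T/(4\ell_2)\rfloor=n^{1-o(1)}$ intervals of length $\ell_1$, with left endpoints $4\ell_2$ apart, as sites. Let $X_{jv}$ be the standardized sum at site $v$. For means that are constant on each site and zero elsewhere, these sums are sufficient, and each sequence can regenerate its full data from them privately. A scheme for $\mathcal C$ therefore gives a scheme for the array.

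Put $\mu=(2r\log n)^{1/2}$ and $\pi=\min(1,4s/N)$, and take

$$
P=\mathcal N(0,1),\qquad Q=(1-\pi)P+\pi\,\mathcal N(\mu,1),\qquad G=\mathcal N(0,1+\log n).
$$

First let $R<\infty$, and use the mixed design with $\epsilon=1/\log n$. Each $F_k$ with $k\ge1$, and also $Q$, is a mixture of unit variance normal laws that gives weight at least $2s/N$ to $\mathcal N(\mu,1)$. By Chernoff's bounds, there is an exceptional event of probability at most

$$
(e/4)^{\bar m}+n_0e^{-s/4}=o\{1/(nN)\},
$$

outside which fewer than $\bar m$ sites have nonzero type and every non-null site has at least $s$ entries of mean $\mu$. The configuration then belongs to $\mathcal C$. This holds both before and after the replacement at $V$. Thus (6.2) applies, with $\bar B=n^{b+o(1)}$ and $A^R=n^{R(b-\theta)+o(1)}$.

For $R=\infty$ use the null design, where (6.1) gives $\bar B=n^{b+o(1)}$ directly. A site with law $Q$ again has at least $s$ entries of mean $\mu$ with probability tending to one.

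Let $m_0$ be the number of nonzero types in $\zeta_{-V}$. With probability tending to one, the true number of intervals is $m_0$ under $P$ and $m_0+1$ under $Q$. The test that chooses $Q$ when $\hat m\ne m_0$ shows that the risk is at least $(1-\Delta)/2-o(1)$. By Proposition 4 it remains to prove that $\Gamma_0\to0$.

For $|z|=x(2\log n)^{1/2}$ we have

$$
\frac{dP}{dG}(z)\le(1+\log n)^{1/2}\,n^{-x^2}e^{x^2}\le(1+\log n)^{1/2}. \tag{A.3}
$$

In either design, every feasible $D$ therefore satisfies

$$
\int D\,dG\le n^{\nu_R+o(1)},\qquad \int D\,dP\le n^{\min(b-1,\,\nu_R)+o(1)}=n^{\nu_R-x_0^2+o(1)}. \tag{A.4}
$$

Define

$$
E(x)=\min\big\{\sigma_R-(x-\sqrt r)_+^2,\ \ 2\sigma_R-\nu_R+x^2-2(x-\sqrt r)_+^2\big\}.
$$

By (A.2), $E(x)<0$ for all $x\ge x_0$. Since $E$ is continuous and tends to $-\infty$, we have $E^*=\max_{x\ge x_0}E(x)<0$.

Now $|g(z)|\le\bar g(z):=\pi\max(1,e^{\mu z-\mu^2/2})$, and $\bar g$ is nondecreasing. For $z=x(2\log n)^{1/2}\ge0$ we have $\bar g(z)\le\pi n^{x^2-(x-\sqrt r)_+^2}$. Since $\pi=n^{\sigma_R-\nu_R+o(1)}$, it follows that, uniformly in $x\ge0$,

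$$
\kappa(\bar g(z))\le n^{E(x)-\nu_R+x^2+o(1)}. \tag{A.5}
$$

Split $\int\kappa(g)D\,dP$ at $z_0=x_0(2\log n)^{1/2}$. By monotonicity, (A.5), and the second bound in (A.4), the part below $z_0$ is at most $n^{E(x_0)+o(1)}$. By (A.3), (A.5), and the first bound in (A.4), the part above $z_0$ is at most

$$
n^{o(1)}\sup_{x\ge x_0}n^{E(x)}e^{x^2}=n^{E^*+o(1)},
$$

where the equality uses $E(x)\le\sigma_R-(x-\sqrt r)_+^2$. Hence $\Gamma_0\le n^{E^*+o(1)}\to0$. $\square$

### A.2. Proofs of the corollaries

For Corollary 1, put $\beta=\nu-\sigma$. By (3.3), the function $\nu'\mapsto\rho(\nu',\nu'-\beta,\infty)$ is strictly decreasing on $(\beta,2\beta)$, an interval that contains $\nu$. So $\nu_R<\nu$ implies $\rho_R>\rho_{\rm pool}$.

If $\nu_R=\nu$, then $u$ is positive at $x_c$ and increases strictly afterwards, so equality holds if and only if $x_0\le x_c$. The conditions $\nu_R=\nu$ and $x_0\le x_c$ are the two stated inequalities for $b$.

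For Corollary 2, the proof of Theorem 1(ii) with $R=\infty$ used the number of bits only in the null design. It therefore applies with $b=\nu$. For the upper bound, use the scheme of part (i) with $R=1$, $N_*=N$ and $x_0=1$. When $m=0$ it posts at most $Nn^{o(1)}$ bits on average. The analysis of its risk is unchanged, with $(\nu,\sigma)$ in place of $(\nu_R,\sigma_R)$. If $\nu\le1$, then $\xi=1$ in (3.1), which gives $(1-\sqrt\sigma)^2$. $\square$

### A.3. Proof of Theorem 2

If $B/n\ge N_R$, put $\lambda=0$. Otherwise choose $\lambda\ge0$ with

$$
P\{\kappa(g)>\lambda\}\le \frac{B}{nN_R}\le P\{\kappa(g)\ge\lambda\}.
$$

As in the Neyman–Pearson lemma, (3.4) is maximized by a function $D^*$ that equals $N_R$ where $\kappa(g)>\lambda$, is constant where $\kappa(g)=\lambda$, and vanishes elsewhere. Thus

$$
\Gamma=\lambda\frac Bn+N_R\int(\kappa(g)-\lambda)_+\,dP. \tag{A.6}
$$

**Part (i).** We select one dyadic range of the likelihood ratio, a device also used by Pensia, Jog, and Loh (2024). Consider the set $\{g>1\}$ and the sets $\{2^{-l-1}<\pm g\le2^{-l}\}$ for $0\le l\le\log_2N$. Outside their union $|g|\le1/N$, and the contribution to $\Gamma$ is at most 1. Hence one of these sets, say $\mathcal E$, contributes at least a constant multiple of $\Gamma/\log n$.

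Let $\gamma=\{C(\log n)^3\}^{-R}$ and $N_*=\gamma N_R$, with $C$ a large constant. Since $\Gamma\le2N_R$, we have $N_*\ge1$ for large $n$. Flag an observation $x$ with probability $1_{\mathcal E}(x)D^*(x)/N_R$, and run the scheme of Section 4. Then

$$
nN_*p_0\le\gamma B,\qquad \bar mN_*^{1/R}\le \frac{B}{C(\log n)^3}.
$$

A call takes $O(\log n)$ bits, so by Proposition 1(b) the cost is at most $B$ when $C$ is large enough.

At a site with law $Q$, put

$$
e_0=N_*p_0=\gamma\int_{\mathcal E}D^*dP,\qquad e_1=N_*|p_v-p_0|=\gamma\int_{\mathcal E}|g|D^*dP,
$$

and let $\Gamma'=\gamma\int_{\mathcal E}\kappa(g)D^*dP$. The hypothesis gives $\Gamma'/(\log n)^2\to\infty$, and clearly $e_1\ge\Gamma'$.

We also have $e_1^2\ge e_0\Gamma'/2$. For $\mathcal E=\{g>1\}$ this follows from $e_1\ge e_0$. For the other sets it follows from $e_1\ge2^{-l-1}e_0$ and $e_1\ge2^l\Gamma'$. Therefore $e_1/d(e_0)\to\infty$, and Proposition 1(a) applies.

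**Part (ii).** Let $G$ have density proportional to $(\kappa(g)-\lambda)_+$ with respect to $P$, with $G=P$ if this function vanishes almost everywhere. Use the mixed design with $n_0=n$ and a fixed $\epsilon$. With or without the replacement at $V$, the design leaves the class with probability at most $(e/4)^{\bar m}=o\{1/(nN)\}$. So (6.2) gives $\bar B=O(B\log n)$.

Every $D$ feasible in Proposition 4(b) satisfies

$$
\int\kappa(g)D\,dP\le\lambda\frac{2\bar B}{n}+\min(2N,A^R)\int(\kappa(g)-\lambda)_+\,dP .
$$

By (A.6) the right side is $O\{\Gamma(\log n)^R\}$, which tends to zero. Hence $\Delta\le27R\epsilon+o(1)$. The test that chooses $Q$ when $V$ belongs to the output set shows that the risk is at least $(1-27R\epsilon)/2-o(1)$. Since $\epsilon$ is arbitrary, the result follows. $\square$
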